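\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\On}{\mathcal{O}\langle n\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Classification of higher dimensional master fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the holonomy fields on polygonal loops of the plane, with the dual unitary group as structure group, for which discs with disjoint interiors are free and the law of a simple loop depends only, and continuously, on its area. Neither traciality, faithfulness nor gauge symmetry is assumed. Up to a drift and multiplicities, such a field is a direct sum of free elementary fields, each labelled by a scalar master field and a probability vector. Uniform vectors give the known limits of square extractions. The other vectors give non-tracial fields, whose scalar states contain the limits of rectangular extractions; for positive weights and non-deterministic holonomies, they generate factors of type III. The classification holds with amalgamation over any finite dimensional $C^*$-algebra.
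\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this work, we determine all the master fields on the plane whose structure group is the dual unitary group $\On$ of Voiculescu. Such a field assigns multiplicatively, to each polygonal loop based at the origin, a unitary $n\times n$ matrix with entries in a non-commutative probability space. We ask that two discs with disjoint interiors carry free entries, and that the law of the holonomy around a simple loop depend only on the enclosed area and become trivial as this area tends to zero (Definition \ref{def:master}). Let us first recall the known examples.

The master field was predicted by Singer \cite{Si} as the limit in high dimensions of the planar Yang--Mills field. It was constructed by Anshelevich and Sengupta \cite{AS} and by L\'evy \cite{Le}, and its holonomies along growing simple loops form the free unitary Brownian motion of Biane \cite{Bi}. C\'ebron, Dahlqvist and Gabriel \cite{CDG} then settled the case $n=1$: there is one field $u^\mu$ for each continuous free multiplicative semi-group $\mu$ on the unit circle. For $n\geq2$, Ulrich \cite{Ul} and C\'ebron and Ulrich \cite{CU} obtained free L\'evy processes on $\On$ by cutting a large unitary matrix into $n^2$ square blocks. Gilliers built higher dimensional master fields from such processes in \cite{G1}. In \cite{G2} he studied their matricial approximations, and also allowed rectangular blocks. To describe the rectangular limits, he left $\On$ for two other structure algebras and replaced freeness by freeness with amalgamation.

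Are there higher dimensional master fields that do not come from extracting blocks? One could expect a long list. Classically, every compact Lie group with a representation of dimension $n$ gives holonomy fields with values in $U(n)$, see \cite{Ga}. On the free side, a semicircular noise with any covariance drives a L\'evy process on $\On$. Our first result is that the list is short. We write $A(\ell)$ for the algebraic area of a loop $\ell$.

\begin{theorem}\label{intro:class}
After a constant unitary change of basis, every master field on $\On$ has the law of
\[
\ell\longmapsto\bigoplus_a e^{\ii A(\ell)h_a}\otimes H^{\mu^a,r^a}(\ell),
\]
where the $h_a$ are Hermitian matrices and the $H^{\mu^a,r^a}$ are elementary fields with mutually free entries. Conversely, each such sum is a master field. The elementary field $H^{\mu,r}$ is attached to a semi-group $\mu$ as above and a probability vector $r$. The only free cumulants of its entries that can be non-zero are
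\begin{equation}\label{eq:elem}
\kappa\big(H_{i_1i_2}(\ell_1),H_{i_2i_3}(\ell_2),\dots,H_{i_ki_1}(\ell_k)\big)
=r_{i_2}\cdots r_{i_k}\,\kappa\big(u^\mu(\ell_1),\dots,u^\mu(\ell_k)\big).
\end{equation}
\end{theorem}

See Corollary \ref{cor:On}. It follows from Theorem \ref{thm:class}, a one-to-one parametrisation of the master fields with amalgamation over any finite dimensional $C^*$-algebra, which also covers the two other structure algebras of \cite{G2}. Invariance of the joint laws under orientation and area preserving homeomorphisms is not among our axioms. It comes out of the classification.

For uniform $r$, formula \eqref{eq:elem} is the known one for square extractions \cite[Proposition 1.12]{CU}. Our second result explains the other vectors. It shows that rectangular extractions can be described on $\On$ itself, with scalar freeness, if one gives up the trace property.

\begin{theorem}\label{intro:rect}
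Cut the complex matricial approximation of $u^\mu$ into rectangular blocks whose relative sizes tend to $r$. The expected normalised trace of any product of blocks allowed by their dimensions tends to the corresponding moment of $H^{\mu,r}$. If $r$ is positive and not uniform, and $\mu$ is not deterministic, the entries of $H^{\mu,r}$ generate a factor of type $\mathrm{III}$. Finally, every master field on $\On$ is the limit in law of the square blocks of classical matrix valued holonomy fields, observed in product states.
\end{theorem}

The precise statements are Theorems \ref{thm:rect} and \ref{thm:gibbs} and Proposition \ref{prop:type}.

Our method is as follows. The region between two nested triangles with apex at the origin can be reached along either side of the smaller one. Hence the right increment $V$ and the left increment $UVU^*$ of the holonomy are both free from the past $U$. We prove that this alone is very restrictive, in the manner of Nica's free Bernstein theorem \cite{Ni}. No semi-group is needed at this stage.

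\begin{theorem}\label{intro:rigid}
Let $U$ and $V$ be identically distributed unitaries, free over a finite dimensional $C^*$-algebra $B$. If $UVU^*$ is also free from $U$ over $B$, then, up to null elements, $U$ normalises a subalgebra $D$ of $B$ and is free from $B$ with amalgamation over $D$.
\end{theorem}

Theorem \ref{thm:rigid} gives a necessary and sufficient condition. Its proof relies on the description by Nica, Shlyakhtenko and Speicher \cite{NSS} of freeness from a subalgebra in terms of cumulants. These authors showed that conjugating by a free Haar unitary produces freeness from $B$ over a given subalgebra \cite[Proposition 6.8]{NSS}. Here the conjugating unitary is arbitrary, and both the subalgebra and the expectation onto it have to be found. Two other ingredients are borrowed. Taking entries with respect to a matrix algebra with a non-tracial state is an idea of Shlyakhtenko \cite{Sh}. The convergence of rectangular blocks, in amalgamated form, is due to Benaych-Georges \cite{BG} and, for the Brownian processes considered here, to Gilliers \cite{G2}; what we add to it is the identification of the limit with a scalar field on $\On$.

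\subsection{Outline}
In Section \ref{sec:master} we define master fields and show that they are determined by a semi-group. The examples are constructed in Section \ref{sec:induced}. Section \ref{sec:rigid} contains our main tool, the theorem on conjugation, and Section \ref{sec:class} the classification. Rectangular extractions and matricial approximations are studied in Section \ref{sec:matrix}.

\section{Master fields over a finite dimensional algebra}\label{sec:master}

\subsection{Operator valued probability spaces}
Throughout, $B$ is a finite dimensional $C^*$-algebra, algebras are complex and subalgebras contain the unit. A \emph{$B$-valued probability space} is a $*$-algebra $\M\supset B$ with a $B$-bimodule projection $E:\M\to B$ such that $E(x^*x)\geq0$. Such a map is completely positive. By the Cauchy--Schwarz inequality, $E(x^*x)=0$ implies $E(yx)=0$ for all $y$. An element $x$ is \emph{null} in $\M$ if $E(yxy')=0$ for all $y,y'\in\M$. Null elements form a $*$-ideal, by which one may divide without changing any moment.

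The \emph{law} of a family of unitaries $(U_i)$ is the collection of the moments $E(U_{i_1}^{\eps_1}b_1\cdots b_{k-1}U_{i_k}^{\eps_k})$, with $\eps_j\in\{1,*\}$ and $b_j\in B$. Families are \emph{free} if the $*$-algebras they generate with $B$ are free with amalgamation over $B$. If $U$ and $V$ are free with laws $\nu$ and $\nu'$, the law of $UV$ is denoted by $\nu\boxtimes\nu'$. We use the operator valued cumulants $\kappa$ of \cite{Sp1}; freeness is equivalent to the vanishing of the mixed ones. For a unitary $U$ and $\eps\in\{1,*\}^k$, we set
\[
\kappa^U_\eps(b_1,\dots,b_{k-1})=\kappa(U^{\eps_1}b_1,\dots,U^{\eps_{k-1}}b_{k-1},U^{\eps_k}).
\]
The first moments of $U$ are $m=E(U)$ and the two unital completely positive maps
\begin{equation}\label{eq:T}
T(b)=E(UbU^*)=mbm^*+\kappa^U_{1*}(b),\qquad
\widetilde T(b)=E(U^*bU)=m^*bm+\kappa^U_{*1}(b).
\end{equation}
The map $\kappa^U_{1*}(b)=E\big((U-m)b(U-m)^*\big)$ is completely positive, and so is $\kappa^U_{*1}$.

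If $B=M_n(\C)$, then $\M=M_n(\C)\otimes\mathcal A$ and $E=\mathrm{id}\otimes\varphi$, where $\mathcal A$ is the commutant of $B$ and $\varphi$ is a state. Since $\On$ is the universal $*$-algebra generated by the entries of a unitary matrix, a unitary of $\M$ is a morphism $\On\to\mathcal A$. Freeness over $B$ is scalar freeness of the entries, and
\begin{equation}\label{eq:entries}
\kappa(b_1\otimes x_1,\dots,b_k\otimes x_k)=b_1\cdots b_k\,\kappa(x_1,\dots,x_k).
\end{equation}
In this case we speak of laws and fields \emph{on $\On$}. The rectangular unitary algebra of \cite{G2} corresponds to $B=\C^n$. The cluster algebra attached there to a partition $\pi$ corresponds, by passing to a corner, to $B=\bigoplus_{V\in\pi}M_{|V|}(\C)$.

\subsection{Loops and master fields}
Let $\Lo$ be the group of polygonal loops based at $0\in\mathbb R^2$, taken up to reparametrisation and backtracking. The algebraic area $A:\Lo\to\mathbb R$, which is the integral of the winding number, is a morphism. A \emph{disc} is the closed region $K$ bounded by a simple polygon passing through $0$. We write $|K|$ for its area, $\partial K\in\Lo$ for its anticlockwise boundary and $\Lo(K)$ for the group of loops drawn in $K$.

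\begin{definition}\label{def:master}
A \emph{master field over $B$} is a morphism $H$ from $\Lo$ to the unitary group of a $B$-valued probability space such that:
\begin{enumerate}
\item[(M1)] if the discs $K$ and $K'$ have disjoint interiors, $H(\Lo(K))$ and $H(\Lo(K'))$ are free;
\item[(M2)] the law $\nu_t$ of $H(\partial K)$ depends only on $t=|K|$;
\item[(M3)] as $t\to0$, each moment of $\nu_t$ tends to the same moment of the unit.
\end{enumerate}
\end{definition}

We call \emph{scalar semi-group} a $\boxtimes$-semi-group $\mu=(\mu_t)_{t>0}$ of probability measures on the unit circle that tends to $\delta_1$ as $t\to0$. We take the following from \cite[Theorems 2.1, 2.2 and 3.1]{CDG}. Holonomies are multiplied there in the reverse order, which is corrected by transposing.

\begin{theorem}[C\'ebron, Dahlqvist, Gabriel]\label{thm:CDG}
For every scalar semi-group $\mu$, there is a master field $u^\mu$ over $\C$, generating a tracial von Neumann algebra $(\mathcal N_\mu,\tau)$, with $\nu_t=\mu_t$. Its law is invariant under orientation and area preserving Lipschitz homeomorphisms fixing $0$. For every $N$, there is a planar Markovian holonomy field $X^\mu_N$ with structure group $U(N)$ such that $\frac1N\Tr X_N^\mu(\ell)\to\tau(u^\mu(\ell))$ in probability for all $\ell$.
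\end{theorem}

Invariance refers here to families of polygonal loops with polygonal images. Of $X^\mu_N$, we only use that it is a random morphism $\Lo\to U(N)$ whose law is invariant under conjugation. For the free unitary Brownian motion one can take the Yang--Mills field \cite{Le}.

\subsection{The semi-group of a master field}

\begin{proposition}\label{prop:semigroup}
Let $H$ be a master field over $B$ and let $s,t>0$.
\begin{enumerate}
\item We have $\nu_{s+t}=\nu_s\boxtimes\nu_t$.
\item If $U$ and $V$ are free with laws $\nu_s$ and $\nu_t$, then $UVU^*$ is free from $U$.
\item The family $(\nu_t)_{t>0}$ determines the law of $H$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first point, cut a triangle with apex $0$ by a ray from $0$ and apply (M1). It follows that the objects $m_t$, $T_t$, $\widetilde T_t$ attached to $\nu_t$ form semi-groups. They tend to the identity as $t\to0$, so they are invertible.

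We claim that, if $U$ has law $\nu_s$ and $V$ is any unitary free from $U$, the law of $UV$ determines that of $V$. Write
\[
(UV)^{\eps_1}b_1\cdots b_{k-1}(UV)^{\eps_k}=p_0V^{\eps_1}p_1\cdots p_{k-1}V^{\eps_k}p_k,
\]
where $p_0\in\{1,U\}$, $p_k\in\{1,U^*\}$ and the other $p_j$ are $b_j$, $b_jU$, $U^*b_j$ or $U^*b_jU$, according to $\eps$. In the cumulant expansion of the expectation, the partitions joining all the letters $V^{\eps_j}$ contribute
\[
E\big(p_0\,\kappa^V_\eps(Ep_1,\dots,Ep_{k-1})\,p_k\big).
\]
The other partitions involve only cumulants of $V$ of lower order. The maps $b_j\mapsto Ep_j$ and $b\mapsto E(p_0bp_k)$ are bijections of $B$, so the claim follows by induction on $k$.

Let now $\Delta=(0,x,y)$ and $\Delta'=(0,x',y')$ be anticlockwise triangles of areas $s$ and $s+t$, with $x\in[0,x']$ and $y\in[0,y']$. The loop $\partial\Delta^{-1}\partial\Delta'$ reduces to $0\to y\to x\to x'\to y'\to0$. It is drawn in the disc with vertices $0,y,x,2x',2y',w$, where $w$ is obtained from $2y'$ by a small anticlockwise rotation about $0$. This disc and $\Delta$ have disjoint interiors. Put $U=H(\partial\Delta)$ and $V=U^*H(\partial\Delta')$. By (M1), $V$ is free from $H(\Lo(\Delta))$. Since $UV$ has law $\nu_s\boxtimes\nu_t$, the claim shows that $V$ has law $\nu_t$. The mirror image of this construction shows that $H(\partial\Delta'\partial\Delta^{-1})=UVU^*$ is free from $U$. This proves the second point.

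Finally, consider finitely many loops. Each is the product, over its edges $[x,y]$, of the loops $0\to x\to y\to0$. Draw finitely many rays from $0$, with consecutive angles less than $\pi$, passing through all the vertices and all the crossings of edges. Our loops become words in the boundaries of triangles with apex $0$, each of which spans one sector. In a given sector these triangles are nested, say $\Delta_1\subset\Delta_2\subset\cdots$. By the previous paragraph, each $H(\partial\Delta_j^{-1}\partial\Delta_{j+1})$ is free from $H(\Lo(\Delta_j))$ and has law $\nu_{|\Delta_{j+1}|-|\Delta_j|}$. This gives the joint law within a sector. Choose points $x_1,\dots,x_q$ far away on the successive rays and put $x_{q+1}=x_1$. Applied to the discs $(0,x_1,\dots,x_j)$ and $(0,x_j,x_{j+1})$, axiom (M1) shows that each sector is free from the union of the preceding ones. The joint law is thus determined.
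\end{proof}

\section{Induced master fields}\label{sec:induced}

\subsection{Induced families}
Let $D\subset C\subset\M$ be algebras, with bimodule projections $F:C\to D$ and $G:\M\to C$.

\begin{definition}
Let $Q$ be the algebra generated by $D$ and a family $(X_i)$ of $\M$. The family is \emph{induced from $(D,F)$} if $G(Q)\subset D$ and
\[
G(q_1c_1q_2\cdots c_{k-1}q_k)=0\qquad\text{for all }q_j\in Q\cap\ker G,\ c_j\in\ker F.
\]
For a family of unitaries, the adjoints are included in the family.
\end{definition}

An induced family is free from $C$ over $D$ for $F\circ G$. The converse holds if $F$ is faithful, but we have to allow other expectations. Call \emph{reduced word} a product $c_0q_1c_1\cdots q_kc_k$, $k\geq1$, with $c_0,c_k\in C$ arbitrary and the other letters centred as above. By successive centring, the algebra generated by $C$ and $Q$ is spanned by $C$ and the reduced words. Hence the $C$-valued moments of an induced family are given by universal formulae in $F$ and its $D$-valued moments.

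The next lemma is \cite[Theorem 3.5]{NSS}, in a form that does not require faithfulness.

\begin{lemma}\label{lem:NSS}
A family $(X_i)$ is induced from $(D,F)$ if and only if its cumulants for $G$ satisfy
\begin{equation}\label{eq:NSS}
\kappa(X_{i_1}c_1,\dots,X_{i_{k-1}}c_{k-1},X_{i_k})
=\kappa(X_{i_1}F(c_1),\dots,X_{i_{k-1}}F(c_{k-1}),X_{i_k})\in D.
\end{equation}
In this case, subfamilies are free over $C$ if and only if they are free over $D$, and an element that is null in $Q$ is null in the algebra generated by $C$ and $Q$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:NSS}. The moment-cumulant formula gives $G(Q)\subset D$. We show that $\kappa(q_1c_1,\dots,q_k)=0$ if $q_1,\dots,q_k\in Q$ and some $c_j$ lies in $\ker F$. We may assume that each $q_l$ is a monomial containing at least one letter $X_i$. By the formula for cumulants of products \cite{Sp2}, this cumulant is a sum of nested cumulants, over the non-crossing partitions of the letters that connect all the monomials. In such a partition, some block passes over $c_j$. In the innermost one, the coefficient containing $c_j$ contains no other $c_l$ outside an inner cumulant, since the monomials between $c_j$ and $c_l$ would otherwise be disconnected from the rest. This coefficient is therefore of the form $dc_jd'$ with $d,d'\in D$. It lies in $\ker F$, and the term vanishes. Now expand $G(q_1c_1\cdots q_k)$ in cumulants, all letters being centred. Every non-crossing partition has a block that is an interval, and this block contributes zero. So the family is induced.

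Conversely, let $(X_i)$ be induced. Define a $C$-valued law on indeterminates $(Y_i)$ by taking the right hand side of \eqref{eq:NSS}, which lies in $D$, for its cumulants. By the first part, $(Y_i)$ is induced. It has the same $D$-valued moments as $(X_i)$, hence the same $C$-valued moments. This proves \eqref{eq:NSS}, and the assertion on freeness follows.

Lastly, the algebra generated by $C$ and $Q$ is spanned by the products $wq$, where $q\in Q$ and $w$ is an element of $C$ or a reduced word whose last letter is in $\ker F$. It is also spanned by their mirror images $q'w'$. If $y$ is null in $Q$, then $w(qyq')w'$ is a reduced word, on which $G$ vanishes.
\end{proof}

Induced families are obtained from free products. Let $(C,F)$ and $(Q,E_Q)$ be $D$-valued probability spaces. The algebraic amalgamated free product $C*_DQ$ is the direct sum of $C$ and of the span of the reduced words. The projection $G$ onto $C$ is a bimodule map, for which $Q$ is induced from $(D,F)$. The map $F\circ G$ is the free product expectation, which is positive \cite{Sp1}. If $C=B$, the map $G$ is positive too. Indeed, every element is a sum $\sum w_ib_i$, where $b_i\in B$ and $w_i$ is either $1$ or an alternating product of centred letters ending in $Q$. Successive centring gives $G(w_i^*w_j)\in D$, so the matrix $(G(w_i^*w_j))=(FG(w_i^*w_j))$ is positive.

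\subsection{Construction}
\begin{definition}
A \emph{datum} $(D,F,h,(\mu^a))$ over $B$ consists of a $*$-subalgebra $D\subset B$, a positive conditional expectation $F:B\to D$, an element $h=h^*\in D$, and a scalar semi-group $\mu^a$ for each minimal central projection $z_a$ of $D$. It is \emph{reduced} if $\int\zeta\,d\mu_t^a(\zeta)=e^{-\lambda_at}$ with $\lambda_a\geq0$ for all $a$, and if the projection $z=\sum_{\lambda_a=0}z_a$ satisfies $zBz\subset D$.
\end{definition}

Being reduced is a normalisation: all the drift is put in $h$, and $D$ is as large as possible where there is no noise. Given a datum, let $Q=\bigoplus_aDz_a\otimes\mathcal N_{\mu^a}$, with the expectation $\bigoplus_a\mathrm{id}\otimes\tau$. In $B*_DQ$, endowed with the projection $E$ onto $B$, set
\begin{equation}\label{eq:field}
H(\ell)=e^{\ii A(\ell)h}W(\ell),\qquad W(\ell)=\sum_az_a\otimes u^{\mu^a}(\ell).
\end{equation}

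\begin{proposition}\label{prop:induced}
Formula \eqref{eq:field} defines a master field over $B$, whose law is invariant under orientation and area preserving Lipschitz homeomorphisms fixing $0$. Moreover,
\begin{equation}\label{eq:cumW}
\kappa\big(W(\ell_1)b_1,\dots,W(\ell_k)\big)
=\sum_a\kappa\big(u^{\mu^a}(\ell_1),\dots,u^{\mu^a}(\ell_k)\big)\,z_aF(b_1)\cdots F(b_{k-1}).
\end{equation}
\end{proposition}

\begin{proof}
Since $W$ commutes with $D$, $H$ is a morphism. Over $D$, axioms (M1)--(M3), the invariance and formula \eqref{eq:cumW} hold in each summand of $Q$, by Theorem \ref{thm:CDG} and \eqref{eq:entries}. They pass from $D$ to $B$ by Lemma \ref{lem:NSS}.
\end{proof}

\subsection{Elementary fields}
Let $r=(r_1,\dots,r_n)$ be a probability vector, possibly with zero entries, and let $\rho_r(b)=\sum_ir_ib_{ii}$. For a scalar semi-group $\mu$, the \emph{elementary field} $H^{\mu,r}$ is the master field on $\On$ attached to the datum $(\C,\rho_r,0,\mu)$. Inserting matrix units in \eqref{eq:cumW} and using \eqref{eq:entries}, we find that $\kappa(H_{i_1j_1}(\ell_1),\dots,H_{i_kj_k}(\ell_k))$ vanishes unless $j_1=i_2,\dots,j_k=i_1$, and is then given by \eqref{eq:elem}. In particular, for $i\neq j$ and a disc $K$ of area $t$, the entry $x=H_{ij}(\partial K)$ satisfies
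\begin{equation}\label{eq:nontrace}
\varphi(xx^*)=r_jv_t,\qquad\varphi(x^*x)=r_iv_t,\qquad v_t=1-\Big|\int\zeta\,d\mu_t(\zeta)\Big|^2.
\end{equation}
We say that $\mu$ is \emph{deterministic} if $v_t=0$ for all $t$.

\begin{proposition}\label{prop:type}
Let $n\geq2$. Assume that all $r_i$ are positive and that $\mu$ is not deterministic. In the GNS representation of $\varphi$, the entries of $H^{\mu,r}$ generate a factor. It has type $\mathrm{II}_1$ if $r$ is uniform, type $\mathrm{III}_\lambda$ if the ratios $r_i/r_j$ generate the group $\lambda^{\mathbb Z}$ with $0<\lambda<1$, and type $\mathrm{III}_1$ otherwise.
\end{proposition}

\begin{proof}
By construction, the tensor product of $M_n(\C)$ with this von Neumann algebra is the free product $(M_n(\C),\rho_r)*(\mathcal N_\mu,\tau)$. Ueda \cite{Ue} proved that a free product of two non-trivial von Neumann algebras with faithful normal states, one of which is diffuse, is a factor of type $\mathrm{II}_1$ or $\mathrm{III}_\lambda$ with $\lambda\neq0$. Its invariant $T$ is the set of times at which both modular groups are trivial. Here this set is $\{t:(r_i/r_j)^{\ii t}=1\text{ for all }i,j\}$, which gives the stated types.

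It remains to see that $\mathcal N_\mu$ is diffuse. The increments along nested triangles give free unitaries $u_1,u_2,\dots$ of law $\mu_1$. Put $x_j=u_j-\tau(u_j)$. The bounded orthogonal sequences $x_j$ and $x_j^*x_j-v_1$ tend weakly to $0$. If $\mathcal N_\mu$ had a minimal projection, it would have a finite dimensional direct summand $p\mathcal N_\mu$. Then $px_j\to0$ in norm, whereas $\tau(px_j^*x_j)\to\tau(p)v_1>0$.
\end{proof}

\section{Freeness and conjugation}\label{sec:rigid}

Let $U$ be a unitary in a $B$-valued probability space $(P,E)$. Without changing its law, we assume that $P$ is generated by $B$, $U$ and $U^*$ and has no non-zero null element. We write $\kappa_\eps=\kappa^U_\eps$ and keep the notation \eqref{eq:T}. Put $c=m^*m$, so that $0\leq c\leq1$, and let $z$ be the spectral projection of $c$ for the value $1$. The aim of this section is the following theorem.

\begin{theorem}\label{thm:rigid}
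Let $V$ be free from $U$ and have the same law. The following are equivalent.
\begin{enumerate}
\item The unitary $UVU^*$ is free from $U$.
\item The pairs $(U,UVU^*)$ and $(U,V)$ have the same law.
\item There are a $*$-subalgebra $D\subset B$ and a positive conditional expectation $F:B\to D$ such that $U$ is induced from $(D,F)$, $UDU^*=D$, and $U$ commutes with $E(U^k)$ for all $k\in\mathbb Z$.
\end{enumerate}
In the last statement, one can choose $D$ so that $zBz\subset D$.
\end{theorem}

The second statement implies the first. For the other implications, we compute the cumulants of $UVU^*$ with coefficients in the whole of $P$. Under the first statement, the values of the cumulants of $U$ generate an algebra normalised by $U$, while their arguments can be averaged by $\widetilde TT$. The expectation $F$ is the limit of the iterated averages.

\subsection{Unitaries normalising a subalgebra}

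\begin{lemma}\label{lem:normal}
Let $D\subset B$ be a $*$-subalgebra with $m\in D$ and $UDU^*=D$. Then $c$ is central in $D$, $c=mm^*$, and $z$ commutes with $U$. Assume in addition that $U$ is induced from $(D,F)$ and that $zBz\subset D$. Then $T(b)=mbm^*$ on $\ker F$, and $F$ is the spectral projection of $T$ for the eigenvalues of modulus one.
\end{lemma}

\begin{proof}
Let $\alpha(x)=UxU^*$ for $x\in D$. Applying $E$ to $Ux=\alpha(x)U$ gives $mx=\alpha(x)m$, and, by taking adjoints, $xm^*=m^*\alpha(x)$. So $c$ is central in $D$. As $D$ is finite dimensional, $m=vc^{1/2}$ with $v$ unitary in $D$, whence $mm^*=c$. Next, $\alpha(z)c=mzm^*=z$, so $\alpha(z)\geq z$. Since $D\alpha(z)$ and $Dz$ have the same dimension, $\alpha(z)=z$.

Under the additional assumptions, $T$ is the isometry $\alpha$ on $D$. For $b\in\ker F$, Lemma \ref{lem:NSS} gives $\kappa_{1*}(b)=0$, so $T(b)=mbm^*\in\ker F$. Then
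\[
\|T^j(b)\|=\|c^{j/2}bc^{j/2}\|\longrightarrow\|zbz\|,\qquad zbz=F(zbz)=zF(b)z=0.
\]
So the eigenvalues of $T$ on $\ker F$ have modulus less than one.
\end{proof}

\subsection{Cumulants of the conjugate}
We realise $V$ in a copy $P'$ of $P$ and work in $P*_BP'$. Let $G$ be the projection onto $P$, and $\kappa^G$ its cumulants. The free product expectation $E\circ G$ is still denoted by $E$. For $G$, the unitary $V$ is induced from $(B,E)$. Put $V'=UVU^*$. By Lemma \ref{lem:NSS} and the bimodule property of cumulants, for $p_1,\dots,p_{k-1}\in P$,
\begin{align}
\kappa^G(V^{\eps_1}p_1,\dots,V^{\eps_k})&=\kappa_\eps(Ep_1,\dots,Ep_{k-1}),\label{eq:cumV}\\
\kappa^G(V'^{\eps_1}p_1,\dots,V'^{\eps_k})&=U\,\kappa_\eps\big(E(U^*p_1U),\dots,E(U^*p_{k-1}U)\big)\,U^*.\label{eq:cumV'}
\end{align}

Assume the third statement, and let $\alpha$ be the automorphism of $D$ implemented by $U$. The algebra $Q$ generated by $D$, $U$ and $U^*$ is spanned by the $dU^k$. Since $\alpha$ fixes $E(U^k)$, we have $E(UqU^*)=\alpha(E(q))$ on $Q$. Hence the $D$-valued moments of $U$, and therefore its $D$-valued cumulants, are equivariant under $\alpha$. The algebra $P$ is spanned by $Q$ and the words
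\[
q_0b_1q_1\cdots b_kq_k,\qquad k\geq1,\quad b_j\in\ker F,\quad q_j\in Q,\quad E(q_1)=\dots=E(q_{k-1})=0.
\]
The map $FE$ vanishes on these words, and their set is stable under conjugation by $U^*$. Therefore $FE(U^*pU)=\alpha^{-1}(FE(p))$ for all $p\in P$. By Lemma \ref{lem:NSS}, the right hand side of \eqref{eq:cumV'} equals
\[
\alpha\big(\kappa_\eps(\alpha^{-1}FEp_1,\dots,\alpha^{-1}FEp_{k-1})\big)=\kappa_\eps(FEp_1,\dots,FEp_{k-1}),
\]
which is the right hand side of \eqref{eq:cumV}. So $V$ and $V'$ have the same $P$-valued moments, and the second statement holds.

\subsection{Construction of the subalgebra and of the expectation}
We now assume the first statement and prove the third, in five steps.

\emph{Step 1: two identities.} Let $Q'$ be the $*$-algebra generated by $B$ and $V'$. Let $x=q_1p_1\cdots p_{k-1}q_k$, with $k\geq1$ and with $q_j\in Q'$, $p_j\in P$ in the kernel of $E$. By freeness, $E(pG(x)p')=E(pxp')=0$ for all $p,p'\in P$. So $G(x)$ is null in $P$, and $G(x)=0$. The case $k=1$ shows that $G=E$ on $Q'$, and the general case that $V'$ is induced from $(B,E)$. Comparing Lemma \ref{lem:NSS} with \eqref{eq:cumV'}, we get
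\begin{equation}\label{eq:key}
U\,\kappa_\eps\big(E(U^*p_1U),\dots,E(U^*p_{k-1}U)\big)\,U^*=\kappa^{V'}_\eps(Ep_1,\dots,Ep_{k-1})\in B.
\end{equation}
The choices $p_j=Ub_jU^*$ and $p_j=T(b_j)$ give the same right hand side. With $S=\widetilde T\circ T$, we obtain
\begin{gather}
U\kappa_\eps(b_1,\dots,b_{k-1})U^*\in B,\label{eq:out}\\
\kappa_\eps(b_1,\dots,b_{k-1})=\kappa_\eps(Sb_1,\dots,Sb_{k-1}).\label{eq:in}
\end{gather}

\emph{Step 2: the algebra of values.} Let $D_0\subset B$ be the algebra generated by the values of all the maps $\kappa_\eps$, including $m$. It is a $*$-algebra. If $x\in D_0$, then $UxU^*\in B$ by \eqref{eq:out}, so
\[
UxU^*=T(x)=mxm^*+\kappa_{1*}(x)\in D_0.
\]
By dimension, $\alpha(x)=UxU^*$ is an automorphism of $D_0$. By Lemma \ref{lem:normal}, $c=mm^*$, the elements $c$ and $z$ are central in $D_0$, and $z$ commutes with $U$.

\emph{Step 3: the expectation.} The map $S$ is unital and completely positive. It is a $D_0$-bimodule map, since $U$ normalises $D_0$. By \eqref{eq:T},
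\[
S(b)=cbc+R(b),\qquad R(b)=\kappa_{*1}(mbm^*)+\alpha^{-1}(\kappa_{1*}(b))\in D_0.
\]
The map $R$ is positive, it is a $D_0$-bimodule map, and $R(1)=1-c^2$. The positive map $b\mapsto zR(b)$ vanishes at $1$, so it is zero. As $\|c(1-z)\|<1$, we find
\[
S^j(b)=c^jbc^j+\sum_{l<j}c^{2l}R(b)\ \longrightarrow\ F(b):=zbz+\sum_{l\geq0}c^{2l}(1-z)R(b).
\]
The map $F$ is unital and completely positive, with values in the $*$-algebra
\[
D=zBz\oplus(1-z)D_0\supset D_0.
\]
Since $S$ fixes $D_0$ and $zBz$ pointwise, $F$ is the identity on $D$. It is thus a conditional expectation onto $D$. Iterating \eqref{eq:in} gives $\kappa_\eps(b_1,\dots,b_{k-1})=\kappa_\eps(Fb_1,\dots,Fb_{k-1})\in D$. By Lemma \ref{lem:NSS}, $U$ is induced from $(D,F)$.

\emph{Step 4: the corner without noise.} Let $y=z(U-m)=(U-m)z$. Then $E(y^*y)=E(yy^*)=z(1-c)=0$. Since $E$ need not be faithful, this does not yet mean that $y=0$. Let $Q$ be the $*$-algebra generated by $D$ and $U$. The projection $z$ is central in $Q$, and $zQ$ is generated by $zBz$, $y$ and $y^*$. So each element of $QyQ$ is a sum of terms $qyd$ and $qy^*d$ with $q\in Q$ and $d\in zBz$. Their expectations vanish by the Cauchy--Schwarz inequality. Hence $y$ is null in $Q$. By Step 3 and Lemma \ref{lem:NSS}, it is null in $P$, so $y=0$. Thus $Uz=mz$ is a unitary of $zBz$, and $UDU^*=D$.

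\emph{Step 5: the moments $E(U^k)$.} Let $k\geq1$ and $a=E(U^k)$, which lies in $D_0$. Apply \eqref{eq:key} with $\eps=(1,*)$ and $p_1=U^k-a$. The right hand side is zero, so $\kappa_{1*}(a-\alpha^{-1}(a))=0$. On $D_0$ we have $\kappa_{1*}(x)=\alpha(x)-mxm^*=\alpha(x)(1-c)$. Therefore $(\alpha(a)-a)(1-z)=0$. On the other hand, $az=U^kz$ by Step 4, and this commutes with $U$. So $\alpha(a)=a$. Negative $k$ follow by taking adjoints, and Theorem \ref{thm:rigid} is proved. \qed

\section{Classification of master fields}\label{sec:class}

\begin{theorem}\label{thm:class}
Let $B$ be a finite dimensional $C^*$-algebra. Formula \eqref{eq:field} defines a bijection between the reduced data over $B$ and the laws of master fields over $B$. A $\boxtimes$-semi-group $(\nu_t)_{t>0}$ of laws of unitaries satisfying \textup{(M3)} is the semi-group of a master field if and only if each $\nu_t$ satisfies the conditions of Theorem \ref{thm:rigid}.
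\end{theorem}

\subsection{Proof of the classification}
Let $(\nu_t)$ be a semi-group satisfying (M3) and the conditions of Theorem \ref{thm:rigid}. We first show that it is the semi-group of the field attached to a reduced datum. By Propositions \ref{prop:semigroup} and \ref{prop:induced}, this proves both the surjectivity and the last assertion.

Realise $\nu_t$ by a unitary $U_t$ in an algebra $P_t$ as in Section \ref{sec:rigid}, and take a pair $(D_t,F_t)$ as in the last sentence of Theorem \ref{thm:rigid}. By Lemma \ref{lem:normal}, $F_t$ is the spectral projection of $T_t$ for the unit circle. The continuous semi-group $T_t$ is of the form $e^{t\mathcal L}$, so $F_t$ is the spectral projection of $\mathcal L$ for the imaginary axis. Hence $F=F_t$ and its range $D=D_t$ do not depend on $t$.

Similarly, $m_t=e^{tg}$ with $g\in D$. The element $m_t^*m_t\leq1$ is central in $D$. Differentiating at $t=0$, we see that $g+g^*$ is central and non-positive. Thus
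\begin{equation}\label{eq:mt}
m_t=e^{\ii th}\sum_ae^{-\lambda_at}z_a,\qquad h=h^*\in D,\quad\lambda_a\geq0.
\end{equation}
The projection $z$ of Section \ref{sec:rigid} is $\sum_{\lambda_a=0}z_a$, and $zBz\subset D$. For $x\in D$, the relation $m_tx=(U_txU_t^*)m_t$ gives $U_txU_t^*=e^{\ii th}xe^{-\ii th}$. So $W_t=e^{-\ii th}U_t$ commutes with $D$. The moments $E(W_t^k)$ lie in $D$ and commute with $D$. By positivity, there are probability measures $\mu_t^a$ on the circle with
\begin{equation}\label{eq:mu}
E(W_t^k)=\sum_az_a\int\zeta^k\,d\mu^a_t(\zeta),\qquad k\in\mathbb Z.
\end{equation}
Their means are $e^{-\lambda_at}$, and they tend to $\delta_1$ as $t\to0$ by (M3).

In $P_s*_BP_t$, denote the two generators by $U$ and $V$, and put $W=e^{-\ii sh}U$, $W'=e^{-\ii th}V$. By Lemma \ref{lem:NSS}, the pair $(U,V)$ is induced from $(D,F)$, and $U,V$ are free over $D$. The $*$-algebra generated by $W$ and $W'$ commutes with $D$, so $E$ maps it to the centre of $D$. The coefficient of $z_a$ is a state on it, for which $W$ and $W'$ are free. Since $WW'=e^{-\ii(s+t)h}UV$, we get $\mu^a_{s+t}=\mu^a_s\boxtimes\mu^a_t$.

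We have built a reduced datum. Let $H$ be its field and let $|K|=t$. By \eqref{eq:mu}, the unitaries $H(\partial K)$ and $U_t=e^{\ii th}W_t$ have the same $D$-valued moments. Both are induced from $(D,F)$, so they have the same law.

To prove injectivity, start from a reduced datum. Lemma \ref{lem:normal}, applied to $H(\partial K)$, recovers $F$ and $D$ from $\nu_t$. Then \eqref{eq:mt} recovers $h$, and \eqref{eq:mu} recovers the $\mu^a$. \qed

\subsection{Master fields on the dual unitary group}

\begin{corollary}\label{cor:On}
Up to conjugation by a constant unitary matrix, the master fields on $\On$ are, in law, exactly the fields
\begin{equation}\label{eq:sum}
H(\ell)=\bigoplus_ae^{\ii A(\ell)h_a}\otimes H^{\mu^a,r^a}(\ell)\quad\text{on}\quad\C^n=\bigoplus_a\C^{n'_a}\otimes\C^{n_a}.
\end{equation}
Here $h_a$ is a Hermitian matrix of size $n_a'$, $\mu^a$ is a scalar semi-group, $r^a$ is a probability vector of length $n_a$, and the entries of the different elementary fields are free. The state is a trace on the algebra of entries if and only if $r^a$ is uniform whenever $\mu^a$ is not deterministic.
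\end{corollary}

\begin{proof}
In a suitable orthonormal basis, a $*$-subalgebra of $M_n(\C)$ and a conditional expectation onto it take the form
\[
D=\bigoplus_aM_{n'_a}(\C)\otimes1_{n_a},\qquad F(b)=\bigoplus_a(\mathrm{id}\otimes\rho_{r^a})(z_abz_a)\otimes1_{n_a}.
\]
By \eqref{eq:entries}, \eqref{eq:elem} and freeness, the cumulants of $\bigoplus_a1\otimes H^{\mu^a,r^a}$ are given by \eqref{eq:cumW}. So \eqref{eq:sum} has the law of \eqref{eq:field}, and we apply Proposition \ref{prop:induced} and Theorem \ref{thm:class}. The condition for a trace is necessary by \eqref{eq:nontrace}. It is sufficient because it makes all the cumulants \eqref{eq:elem} cyclically invariant.
\end{proof}

For $n=2$, there are three families: $e^{\ii Ah}\otimes u^\mu$, diagonal matrices of two free scalar fields, and $H^{\mu,(r,1-r)}$. As an illustration, let $u^1$ and $u^2$ be free unitary Brownian motions driven by standard semicircular noises with correlation $\theta\in[-1,1]$. The diagonal matrix they form is a free L\'evy process on $\mathcal O\langle2\rangle$, with $m_t=e^{-t/2}$ and $T_t(e_{12})=e^{-(1-\theta)t}e_{12}$. By Lemma \ref{lem:normal}, it comes from a master field only if $\theta\in\{0,1\}$. Its classical analogue gives a Yang--Mills field for every $\theta$.

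\begin{remark}
Square extractions are singled out by gauge invariance. Let $g$ be free from $H$, and be a Haar unitary induced from $(\C,\tr)$, where $\tr$ is the normalised trace; its entries follow the free Haar trace of \cite{CU}. Then $E(gbg^*)=E(g^*bg)=\tr(b)$. If $gHg^*$ has the law of $H$, then $m_t=\tr(m_t)$ and
\[
T_t(b)=E\Big(g\big(m_tg^*bg\,m_t^*+\kappa^{H(\partial K)}_{1*}(\tr b)\big)g^*\Big)=|m_t|^2b+(1-|m_t|^2)\tr(b),\qquad |K|=t.
\]
So either $H$ is scalar and deterministic, or $F=\tr$. In both cases, $H$ has the law of $H^{\mu,r}$ with $r$ uniform.
\end{remark}

\section{Rectangular extractions and matricial approximations}\label{sec:matrix}

We now identify the elementary fields with limits of rectangular extractions, and then approximate all the fields \eqref{eq:sum} by square blocks. Matrices have complex entries, and convergence is that of expected moments. Since $H_{ij}(\ell)^*=H_{ji}(\ell^{-1})$, adjoints need not be considered separately.

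\subsection{Expectations of products of entries}
For $\sigma\in\mathfrak S_k$, let $\#\sigma$ be its number of cycles and $|\sigma|=k-\#\sigma$. Write $\sigma\leq\theta$ if $|\sigma|+|\sigma^{-1}\theta|=|\theta|$. This means that $\sigma$ splits each cycle of $\theta$ into a non-crossing partition, with the induced cyclic orders \cite[Lecture 23]{NS}. We call $\sigma$ \emph{non-crossing} if $\sigma\leq\gamma$, where $\gamma=(1\,2\cdots k)$. Fix $\mu$ and loops $\ell_1,\dots,\ell_k$. Let $\kappa(\sigma)$ be the product, over the cycles $(l_1\cdots l_p)$ of $\sigma$, of the cumulants $\kappa(u^\mu(\ell_{l_1}),\dots,u^\mu(\ell_{l_p}))$. By \eqref{eq:elem}, the moments of $H=H^{\mu,r}$ are
\begin{equation}\label{eq:moments}
\varphi\big(H_{i_1j_1}(\ell_1)\cdots H_{i_kj_k}(\ell_k)\big)=\sum_{\sigma}\kappa(\sigma)\prod_{l<\sigma(l)}r_{j_l},
\end{equation}
where the sum runs over the non-crossing $\sigma$ such that $j_l=i_{\sigma(l)}$ for all $l$. The next lemma is standard, see \cite{CC}.

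\begin{lemma}\label{lem:SW}
For $N\geq k$, there are numbers $\kappa_N(\sigma)$, tending to $\kappa(\sigma)$ as $N\to\infty$, such that
\[
\mathbb E\prod_{l=1}^kX_N^\mu(\ell_l)_{x_ly_l}=\sum_{\sigma\in\mathfrak S_k}N^{-|\sigma|}\kappa_N(\sigma)\prod_{l=1}^k\mathbf 1[y_l=x_{\sigma(l)}].
\]
\end{lemma}

\begin{proof}
The expansion follows from conjugation invariance and Schur--Weyl duality. Summing it over $y_l=x_{\theta(l)}$, we find that the expected product of the normalised traces along the cycles of $\theta$ is $\sum_\sigma N^{|\theta|-|\sigma|-|\sigma^{-1}\theta|}\kappa_N(\sigma)$. By Theorem \ref{thm:CDG} and the moment-cumulant formula, this tends to $\sum_{\sigma\leq\theta}\kappa(\sigma)$. The matrix of this linear system tends to the incidence matrix of the order $\leq$, which is invertible.
\end{proof}

\subsection{Rectangular extractions}

\begin{theorem}\label{thm:rect}
Let $N=d_1+\dots+d_n$, where the integers $d_i\geq1$ depend on $N$ and $d_i/N\to r_i\geq0$. Let $X_{ij}(\ell)$ be the block of size $d_i\times d_j$ of $X^\mu_N(\ell)$. Assume that $d_{j_l}=d_{i_{l+1}}$ for all $l$ and all $N$ considered, with $i_{k+1}=i_1$. Then
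\[
\frac1{d_{i_1}}\,\mathbb E\Tr\big(X_{i_1j_1}(\ell_1)\cdots X_{i_kj_k}(\ell_k)\big)\longrightarrow
\varphi\big(H^{\mu,r}_{i_1j_1}(\ell_1)\cdots H^{\mu,r}_{i_kj_k}(\ell_k)\big).
\]
\end{theorem}

\begin{proof}
Expand the trace, and apply Lemma \ref{lem:SW} with $x_l=(i_l,\xi_{l-1})$ and $y_l=(j_l,\xi_l)$, where $1\leq\xi_l\leq d_{j_l}$ and $\xi_0=\xi_k$. A permutation $\sigma$ contributes only if $j_l=i_{\sigma(l)}$ for all $l$, and $\xi$ must then be constant on the cycles of $\gamma^{-1}\sigma$. The sum over the cycle containing $k$ cancels the normalisation. The contribution of $\sigma$ is thus
\begin{equation}\label{eq:weight}
\kappa_N(\sigma)\,N^{-|\sigma|}\prod_{l\in J(\sigma)}d_{j_l},
\end{equation}
where $J(\sigma)$ is the set of the minima of the other cycles of $\gamma^{-1}\sigma$. By the triangle inequality, $J(\sigma)$ has at most $|\sigma|$ elements, with equality exactly if $\sigma$ is non-crossing. So crossing permutations contribute $O(1/N)$. Every $l\in J(\sigma)$ satisfies $l<\sigma(l)$. A non-crossing $\sigma$ has exactly $|\sigma|$ indices with this property, so that $J(\sigma)=\{l:l<\sigma(l)\}$. The limit is \eqref{eq:moments}.
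\end{proof}

The products with $j_l=i_{l+1}$ for all $l$ are those of the rectangular unitary algebra of \cite{G2}, and the other products in the theorem are those of the cluster algebra. Both limits are therefore read from a single state on $\On$. This state also gives values to products that the dimensions forbid. We now realise these values by matrices as well.

\subsection{Square extractions in product states}
Let $H$ be the field \eqref{eq:sum}. Index the bases of the spaces $\C^{n_a}$ by disjoint sets $I_a$, with union $I$, and write $r=(r_i)_{i\in I}$ for the family of the vectors $r^a$. For $L\geq1$, consider the space and the product state
\[
\mathcal K_L=(\C^2)^{\otimes L}\otimes\bigotimes_a(\C^{n_a})^{\otimes L},\qquad
\omega_L=\tr^{\otimes L}\otimes\bigotimes_a\rho_{r^a}^{\otimes L}.
\]
For $\beta\in\mathbb Z^I$, let $\mathcal K(\beta)\subset\mathcal K_L$ be spanned by the basis tensors in which each $i\in I$ occurs $\beta_i$ times, and let $d(\beta)$ be its dimension. Counting the first factor too, we decompose $\C^{n_a}\otimes\mathcal K_L$ into the non-zero spaces among
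\[
\mathcal H(\eta)=\bigoplus_{i\in I_a}\C e_i\otimes\mathcal K(\eta-\mathsf e_i),
\]
where $(\mathsf e_i)$ is the canonical basis of $\mathbb Z^I$. The label $a$ is determined by $\eta$, since $\sum_{i\in I_a}\eta_i=L+1$. The dimension $N(\eta)$ of $\mathcal H(\eta)$ is $2^L$ times a product of multinomial coefficients, and
\begin{equation}\label{eq:ratio}
\frac{d(\eta-\mathsf e_i)}{N(\eta)}=\frac{\eta_i}{L+1},\qquad i\in I_a.
\end{equation}
On each $\mathcal H(\eta)$, put an independent copy of $X^{\mu^a}_{N(\eta)}$. Let $X^a$ be their direct sum on $\C^{n_a}\otimes\mathcal K_L$, and set
\[
Y_L(\ell)=\bigoplus_ae^{\ii A(\ell)h_a}\otimes X^a(\ell)\in M_n(\C)\otimes\operatorname{End}(\mathcal K_L).
\]
This is a classical holonomy field, whose structure group is the product of a torus and of unitary groups. It does not depend on $r$, which enters only through the state.

\begin{theorem}\label{thm:gibbs}
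As $L\to\infty$, the joint moments of the $n^2$ square blocks of the matrices $Y_L(\ell)$, $\ell\in\Lo$, in the state $\mathbb E\otimes\omega_L$, converge to those of the entries of $H$.
\end{theorem}

\begin{proof}
It suffices to treat the blocks $X_{ij}(\ell)$ of $X^a(\ell)$, for $i,j\in I_a$. Consider a product $X_{i_1j_1}(\ell_1)\cdots X_{i_kj_k}(\ell_k)$ with $i_l,j_l\in I_{a_l}$. Call $\sigma$ \emph{admissible} if it is non-crossing and if $j_l=i_{\sigma(l)}$ for all $l$; the label $a_l$ is then constant on its cycles. By freeness, the expected limit is the sum \eqref{eq:moments} over the admissible $\sigma$, where a cycle with label $a$ carries the cumulant of $u^{\mu^a}$.

The state $\omega_L$ is an average of the normalised traces of the compressions to the spaces $\mathcal K(\beta)$, with multinomial weights. These traces of our product are bounded by $1$. By the law of large numbers, it is enough to prove the convergence of their expectations along any sequence $\beta=\beta(L)$ with $d(\beta)>0$ and $\beta/L\to r$. Put
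\[
\beta_0=\beta,\qquad\eta_l=\beta_{l-1}+\mathsf e_{i_l},\qquad\beta_l=\eta_l-\mathsf e_{j_l}.
\]
In the trace, the $l$-th factor is the rectangular block from $\mathcal K(\beta_l)$ to $\mathcal K(\beta_{l-1})$ of the field on $\mathcal H(\eta_l)$.

The trace vanishes if $\beta_k\neq\beta_0$, and there is then no admissible $\sigma$. It also vanishes if some $\beta_l$ has a negative coordinate $j$. If this happens for infinitely many $L$, then $r_j=0$. Moreover, for an admissible $\sigma$, each term $-\mathsf e_{j_p}$ of $\beta_l-\beta_0$ with $\sigma(p)\leq l$ is cancelled by $\mathsf e_{i_{\sigma(p)}}$. Hence $j=j_p$ for some $p\leq l<\sigma(p)$, and every term of the expected limit is zero. We may therefore assume that $\beta_k=\beta_0$ and that all the $d(\beta_l)$ are positive.

Apply Lemma \ref{lem:SW} to each of the independent fields, and sum over the indices as in \eqref{eq:weight}. A permutation $\sigma$ contributes only if $j_l=i_{\sigma(l)}$ and $\eta_{\sigma(l)}=\eta_l$ for all $l$. Its contribution is then
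\[
(\kappa(\sigma)+o(1))\prod_{l\in J(\sigma)}d(\beta_l)\prod_{C\text{ cycle of }\sigma}N(\eta_C)^{1-|C|},
\]
where $\eta_C$ is the common value of $\eta_l$ on $C$. By \eqref{eq:ratio}, all these dimensions are within a factor $(L+1)^k$ of $d(\beta)\geq2^L$. If $\sigma$ is crossing, the denominator has more factors than the numerator, so the contribution tends to zero. If $\sigma$ is admissible and $l<\sigma(l)$, the indices strictly between $l$ and $\sigma(l)$ form a union of cycles. Hence $\beta_{\sigma(l)-1}=\beta_l$, and the condition $\eta_{\sigma(l)}=\eta_l$ holds automatically. By \eqref{eq:ratio}, the product of the dimensions is then
\[
\prod_{l<\sigma(l)}\frac{d(\beta_l)}{N(\eta_l)}=\prod_{l<\sigma(l)}\frac{(\eta_l)_{j_l}}{L+1}\longrightarrow\prod_{l<\sigma(l)}r_{j_l}.
\]
Summing over $\sigma$ ends the proof.
\end{proof}

\end{document}
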